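\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\real}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\begin{center}
{\bf\LARGE Minimax Theorems for Multiclass Adversarial Risk:\\[4pt] Trees, Quasi-Trees and Hyperbolic Spaces}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Pydi and Jog proved a minimax theorem for the game between a deterministic binary classifier and an $\infty$-Wasserstein adversary on any Polish space with the midpoint property. With three or more classes the theorem can fail, and its known multiclass versions for general distributions allow the classifier to randomize. We determine the spaces on which the theorem holds with deterministic classifiers. At a fixed budget, the $K$-class game, $K\ge3$, has a pure Nash equilibrium for every data distribution if and only if the intersection graph of the attack balls is chordal and the balls satisfy a Helly condition. The proof rests on a $K$-marginal version of Strassen's theorem. We then allow an additive increase $s$ in the budget on the max-min side. The worst-case duality gap is zero at $s=0$ exactly on $\real$-trees, is zero for some $s$ exactly on quasi-trees, and tends to zero exactly on Gromov hyperbolic spaces. On $\delta$-hyperbolic spaces the min-max value is at most $1+2^{7-s/(4\delta)}$ times the max-min value, regardless of the budget, the dimension and the number of classes. On all other spaces with the midpoint property the gap is at least $1/124$ for every $s$.
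\end{abstract}

\section{Introduction}

Adversarial classification is a zero-sum game. An algorithm chooses a classifier, an adversary moves each data point by at most $\epsilon$, and the payoff is the probability of error. A minimax theorem says that the order of play is irrelevant. The optimal adversarial risk is then a Bayes error, namely that of the worst perturbed data.

For two classes, Pydi and Jog \cite{PJ} proved such a theorem on Polish spaces with the midpoint property, and obtained a pure Nash equilibrium in $\real^d$. Their main tool for Polish spaces is a generalization of Strassen's theorem. They left open how these results extend to more classes. Later work gave a multiclass saddle point for \emph{randomized} classifiers \cite{GJK1,GJK2}, and finite data sets on which randomization is strictly better \cite{GJK1,Dai,Gne}.

In this paper, we keep the classifier deterministic and ask on which feature spaces the minimax theorem holds for all multiclass distributions. The answer depends on how closely the space resembles a tree. We prove three results.
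\begin{itemize}
\item \textbf{Strassen's theorem for $K$ marginals:} If the intersection graph of the $\epsilon$-balls is closed and chordal, a multimarginal transport cost equals a maximum over $K$-tuples of \emph{sets}, and both optima are attained. For $K\geq3$, chordality is also necessary. See Section~\ref{sec:strassen}.

\item \textbf{An exact criterion for pure Nash equilibria:} For each $K\ge3$ and each budget, we give a necessary and sufficient condition on the space for a pure equilibrium to exist for all Borel data. The priors are arbitrary, and no compactness is assumed. See Section~\ref{sec:nash}.

\item \textbf{A classification of spaces with the midpoint property:} The multiclass minimax theorem holds at all budgets precisely on $\real$-trees. It holds up to a bounded change of budget precisely on quasi-trees. It holds up to a bounded change of budget and an arbitrarily small error precisely on hyperbolic spaces, where the error decays exponentially. The last class includes the real hyperbolic spaces used to embed hierarchical data \cite{NK}, with constants independent of their dimension. See Section~\ref{sec:slack}.
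\end{itemize}

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:defs} defines the game and reviews earlier work. Sections~\ref{sec:strassen}--\ref{sec:slack} present the results, and Section~\ref{sec:disc} lists what remains open. The lemmas are proved in the appendices.

\paragraph{Notation:} The space $(\cX,d)$ is a complete separable metric space, and $B_r(x)$ is a closed ball. We write $A^{\oplus\epsilon}=\bigcup_{a\in A}B_\epsilon(a)$ and $[K]=\{1,\dots,K\}$. The set of probability vectors on $[K]$ is $\Delta_K$. Measures are finite and Borel, and budgets are positive.

\section{Preliminaries}\label{sec:prelim}

\subsection{Metric Space Geometry}

The space $\cX$ has the \emph{midpoint property} if any $x,y$ admit a point at distance $d(x,y)/2$ from both. A complete space with this property is \emph{geodesic}: repeated bisection joins any $x,y$ by an isometric copy $[x,y]$ of an interval. A geodesic space is an \emph{$\real$-tree} if any two distinct points are joined by only one arc.

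\begin{definition}[Quasi-tree]
A geodesic space has \emph{bottleneck constant} $b\ge0$ if, whenever $m$ lies on a geodesic from $x$ to $y$, every path from $x$ to $y$ meets $B_b(m)$. It is a \emph{quasi-tree} if it has a bottleneck constant.
\end{definition}

The spaces with bottleneck constant $0$ are exactly the $\real$-trees. Up to the value of $b$, the condition is Manning's criterion for being quasi-isometric to a tree \cite{Man}, which explains the name.

\begin{definition}[Hyperbolic space]
Given a base point $o$, put $|x|=d(o,x)$ and $(x|y)=\frac12(|x|+|y|-d(x,y))$. The space is \emph{$\delta$-hyperbolic} if, for all $o,x,y,z$,
\begin{equation}\label{eq:hyp}
(x|z)\ge\min\{(x|y),(y|z)\}-\delta .
\end{equation}
It is \emph{hyperbolic} if this holds for some $\delta$.
\end{definition}

The \emph{thickness} of a geodesic triangle is the largest distance from a point on one side to the union of the other two sides. A geodesic space is hyperbolic if and only if its triangles have bounded thickness \cite[III.H.1]{BH}.

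\subsection{Chordal Graphs}

A graph, finite or infinite, is \emph{chordal} if it has no induced cycle of length at least four.

\begin{proposition}[Gavril \cite{Gav}]\label{prop:gavril}
A finite graph is chordal if and only if it is the intersection graph of a family of nonempty subtrees of a finite tree.
\end{proposition}

The union of two intersecting subtrees is a subtree. Hence contracting an edge of a finite chordal graph gives a chordal graph. We also use the Helly property of trees: finitely many pairwise intersecting subtrees have a common point.

\section{Multiclass Adversarial Risk: Definitions and Related Work}\label{sec:defs}

\subsection{The $K$-Class Game}

The \emph{data} are measures $\mu=(\mu_1,\dots,\mu_K)$ on $\cX$ of total mass one. Here $\mu_i$ is the distribution of class $i$ multiplied by its prior, which may be zero. An \emph{$\epsilon$-attack} is a tuple $\mu'$ such that each pair $\mu_i,\mu_i'$ has a coupling concentrated on $\{d\le\epsilon\}$. In other words, each class moves by at most $\epsilon$ in the $W_\infty$ metric. A \emph{classifier} is a Borel map $F:\cX\to[K]$. The payoff and the two values of the game are
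\[
r(F,\mu')=\sum_{i=1}^K\mu_i'(F\ne i),\qquad
R_\epsilon(\mu)=\inf_F\sup_{\mu'}r(F,\mu'),\qquad
V_\epsilon(\mu)=\sup_{\mu'}\inf_Fr(F,\mu'),
\]
with $\mu'$ ranging over $\epsilon$-attacks. Thus $R_\epsilon$ is the optimal adversarial risk, $V_\epsilon$ is the largest Bayes error the adversary can cause, and $V_\epsilon\le R_\epsilon$. A \emph{pure Nash equilibrium} is a classifier $F^*$ and an $\epsilon$-attack $\mu^*$ such that
\[
r(F^*,\mu')\le r(F^*,\mu^*)\le r(F,\mu^*)\quad\text{for all $F$ and all $\epsilon$-attacks $\mu'$}.
\]
Its existence implies $R_\epsilon=V_\epsilon$. For $K=2$ this is the game of \cite{PJ}.

Two points \emph{conflict}, written $x\sim y$, if $B_\epsilon(x)\cap B_\epsilon(y)\neq\varnothing$. We regard $G_\epsilon=\{(x,y):x\sim y\}$ both as a subset of $\cX^2$ and, ignoring loops, as a graph on $\cX$. Under the midpoint property, $G_\epsilon=\{d\le2\epsilon\}$, so $G_\epsilon$ is closed. It is also closed if $\cX$ is discrete or has compact balls.

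\subsection{Earlier Results}

The minimax theorem of \cite{PJ} states that $R_\epsilon=V_\epsilon$ if $K=2$ and $\cX$ has the midpoint property. For general $K$, Garc\'ia Trillos, Jacobs and Kim \cite{GJK1,GJK2} replace $F$ by a \emph{soft classifier} $f:\cX\to\Delta_K$. When bounded sets are precompact, they prove that a saddle point exists and express its value through multimarginal transport. They also show that soft classifiers can beat deterministic ones on three points. The transport problem of Section~\ref{sec:strassen} is of the form studied in \cite{GJK1,GJKW}.

For finitely supported data, Dai et al.\ \cite{Dai} compute the soft value by a linear program on a conflict hypergraph. The closest work to ours is that of Gnecco Heredia et al.\ \cite{Gne}. For finitely supported data, they identify the advantage of randomization with an integrality gap. They show that a positive gap requires a hole, an anti-hole, or a clique that is not a hyperedge. A recent preprint \cite{Cou} studies the gap through countable conflict hypergraphs. The conditions in \cite{Gne} concern a given finite labeled data set. Ours concern the unlabeled space, and they are necessary and sufficient for a conclusion about all Borel distributions. Our counterexamples adapt the triangle and odd-cycle examples of \cite{GJK1,Dai,Gne}. We know of no earlier link between this game and quasi-trees or hyperbolicity.

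\section{Optimal Adversarial Risk via a $K$-Marginal Strassen Theorem}\label{sec:strassen}

We first describe a way to draw labels from a sequence of probability vectors. We then use it to show that, for chordal conflict graphs, the dual of the transport problem is solved by sets.

\subsection{A Label Process}

Let $E=\{0,1,\dots,K\}\times[0,1)$, with the product $\lambda$ of counting measure and Lebesgue measure. The first coordinate of a point of $E$ is its \emph{label}. Label $0$ is auxiliary. For a probability vector $p$ on $\{0,\dots,K\}$, let $E(p)=\{(i,u):u<p(i)\}$, a set of measure one.

\begin{lemma}\label{lem:process}
On a single probability space, one can assign to every finite sequence $p_0,\dots,p_n$ of probability vectors a random point $\xi(p_0,\dots,p_n)$ with the following properties.
\begin{enumerate}
\item[(1)] $\xi(p_0,\dots,p_n)$ is uniform on $E(p_n)$.
\item[(2)] If $\xi(p_0,\dots,p_{n-1})\in E(p_n)$, then $\xi(p_0,\dots,p_n)=\xi(p_0,\dots,p_{n-1})$.
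\item[(3)] Fix $p_0,\dots,p_n$ and Borel sets $Z_0,\dots,Z_n\subseteq E$. On an event of probability at least $1-3\sum_t\lambda(Z_t)$, we have $\xi(p_0',\dots,p_n')=\xi(p_0,\dots,p_n)$ for all sequences with $E(p_t')\triangle E(p_t)\subseteq Z_t$ for every $t$.
\end{enumerate}
\end{lemma}

The construction, given in Appendix~\ref{app:strassen}, combines two known devices. A point is kept for as long as it stays under the graph of $p_t$, as in the shrinking dartboard algorithm \cite{GVW}. It is redrawn by correlated sampling \cite{Bro,KT}. Property (3) is needed only for hyperbolic spaces.

\subsection{Duality between Separated Sets and Covers}

Borel sets $S_1,\dots,S_K$ are \emph{separated} if no point of $S_i$ conflicts with a point of $S_j$ for $i\ne j$. Let $\alpha(\mu)$ be the supremum of $\sum_i\mu_i(S_i)$ over separated families.

\begin{lemma}\label{lem:attain}
If $G_\epsilon$ is chordal, the supremum $\alpha(\mu)$ is attained.
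\end{lemma}

We prove this in Appendix~\ref{app:strassen}. A \emph{cover} of $\mu$ is a family $\gamma=(\gamma_I)$ indexed by the nonempty sets $I\subseteq[K]$, subject to two conditions. Each $\gamma_I$ is a measure on $\cX^I$ concentrated on tuples of pairwise conflicting points. For each $i$, the $i$th marginals of the $\gamma_I$ with $I\ni i$ sum to $\mu_i$. The mass of the cover is $\|\gamma\|=\sum_I\gamma_I(\cX^I)$.

\begin{theorem}[Strassen's theorem for $K$ marginals]\label{thm:strassen}
Suppose that $G_\epsilon$ is closed and chordal. Then, for all $K$ and $\mu$,
\begin{equation}\label{eq:strassen}
\max_{S_1,\dots,S_K\ \mathrm{separated}}\ \sum_{i=1}^K\mu_i(S_i)=\min_{\gamma\ \mathrm{a\ cover\ of}\ \mu}\|\gamma\| .
\end{equation}
\end{theorem}

\begin{proof}
A pairwise conflicting tuple has $x_i\in S_i$ for at most one $i$. Integrating gives $\alpha(\mu)\le\|\gamma\|$ for every cover. By Lemma~\ref{lem:attain}, it remains to find a cover of mass at most $\alpha(\mu)$.

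\emph{Step 1: a finite chordal graph.} Fix $n$. Choose disjoint nonempty Borel sets $C_1,\dots,C_m$ of diameter at most $\min\{\epsilon,1/n\}$ that carry all but $1/n$ of the data. Any two points of one cell conflict. Join $u\ne v$ in $[m]$ if some point of $C_u$ conflicts with some point of $C_v$, and call the resulting graph $H$.

Suppose $H$ had an induced cycle of length at least four. For each of its edges, choose a conflicting pair of points in the two cells. The chosen points induce a finite chordal subgraph of $G_\epsilon$. Contracting the edges inside cells turns this subgraph into the cycle, which is impossible. So $H$ is chordal. By Proposition~\ref{prop:gavril}, it is the intersection graph of subtrees $T_1,\dots,T_m$ of a finite tree, which we root.

\emph{Step 2: a linear program.} Call $v\in[m]^I$ admissible if its entries are pairwise equal or adjacent in $H$. Minimize $\sum c(I,v)$ over nonnegative weights on admissible tuples, subject to
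\[
\sum_{(I,v):\ i\in I,\ v_i=u}c(I,v)=\mu_i(C_u)\qquad(i\in[K],\ u\in[m]).
\]
Singletons $I$ give a feasible point. By duality, the minimum equals $\sum_{i,u}\mu_i(C_u)g_i(u)$ for some $g$ with $\sum_{i\in I}g_i(v_i)\le1$ on all admissible tuples. Subtuples of admissible tuples are admissible, so we may replace $g$ by its positive part.

For a node $t$, let $f_i(t)=\max\{g_i(u):t\in T_u\}$, with $\max\varnothing=0$. Subtrees through $t$ meet pairwise, so $\sum_if_i(t)\le1$. Increase $f_1(t)$ until $f(t)\in\Delta_K$. Let $\xi_t$ be the point that Lemma~\ref{lem:process} assigns to the values of $f$ along the path from the root to $t$.

At the node of $T_u$ nearest the root, $\xi_t$ lies in $\{i\}\times[0,g_i(u))$ with probability $g_i(u)$. When this happens, property (2) gives label $i$ to all of $T_u$. Let $S_i$ be the union of the cells $C_u$ for which all of $T_u$ has label $i$. These random sets are always separated. Taking expectations shows that the value of the program is at most $\alpha(\mu)$.

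\emph{Step 3: the limit.} For an optimal $c$, put
\[
\gamma^n_I=\sum_{v:\,c(I,v)>0}c(I,v)\bigotimes_{i\in I}\mu_i(\,\cdot\mid C_{v_i}),
\]
and add to $\gamma^n_{\{i\}}$ the part of $\mu_i$ outside the cells. Then $\gamma^n$ has the marginals required of a cover, and $\|\gamma^n\|\le\alpha(\mu)+1/n$. Each marginal is dominated by some $\mu_i$, so the sequences $(\gamma^n_I)_n$ are tight. Let $\gamma$ be a weak limit along a subsequence. It has the required marginals and mass at most $\alpha(\mu)$. Under $\gamma_I^n$, every pair of coordinates lies within $2/n$ of $G_\epsilon$ in the sum metric. Since $G_\epsilon$ is closed, $\gamma$ is a cover.
\end{proof}

For $K=2$, minimizing $\|\gamma\|$ means matching as much mass as possible between two measures of unequal mass. This is the problem in the generalized Strassen theorem of \cite{PJ}, which needs no chordality. For $K\ge3$, chordality cannot be dropped, as the next section shows.

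\section{Minimax Theorems and Nash Equilibria}\label{sec:nash}

Odd cycles are the basic obstruction, and three labels suffice to produce them. An \emph{atom} is a pair consisting of a point and a label.

\begin{lemma}\label{lem:cycle}
Arrange an odd number $n$ of atoms in a cycle, with labels in $\{1,2,3\}$ and with repetitions allowed. Suppose that consecutive atoms have different labels and intersecting $\epsilon$-balls. Suppose also that no point of $\cX$ is within distance $\epsilon'$ of atoms of all three labels. If $\mu$ gives mass $1/n$ to each atom, then
\[
R_\epsilon(\mu)\ge\frac12+\frac1{2n},\qquad V_{\epsilon'}(\mu)\le\frac12 .
\]
\end{lemma}

Appendix~\ref{app:nash} contains the proof. We can now state the criterion.

\begin{theorem}[Minimax theorem for $K$ classes]\label{thm:nash}
Let $K\ge3$ and $\epsilon>0$. Suppose that $\cX$ has the midpoint property or, more generally, that $G_\epsilon$ is closed. The following are equivalent.
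\begin{enumerate}
\item[(i)] The game has a pure Nash equilibrium for all data $\mu$.
\item[(ii)] $R_\epsilon(\mu)=V_\epsilon(\mu)$ for all finitely supported data $\mu$.
\item[(iii)] $G_\epsilon$ is chordal, and every family of at most $K$ pairwise intersecting $\epsilon$-balls has a common point.
\end{enumerate}
Under these conditions, the value of the game is one minus the common value in \eqref{eq:strassen}.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Assume (ii), and suppose that $x_1,\dots,x_l$ is an induced cycle with $l\ge4$. If $l$ is even, list $x_3$ twice in succession. Give $x_1$ label $3$, and label the remaining entries alternately $1$ and $2$. Among the other balls, $B_\epsilon(x_1)$ meets only those around $x_2$ and $x_l$, and these two are disjoint. Lemma~\ref{lem:cycle} with $\epsilon'=\epsilon$ contradicts (ii).

Next, suppose that $m\le K$ balls meet pairwise and have no common point. Give their centers distinct labels and mass $1/m$ each. By Lemma~\ref{lem:finite} in Appendix~\ref{app:prelim}, $R_\epsilon\ge1-1/m$ and $V_\epsilon\le1-1/(m-1)$. This again contradicts (ii), so (iii) holds.

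Assume (iii), and take optimizers $(S_i)$ and $\gamma$ in \eqref{eq:strassen}. The sets $S_i^{\oplus\epsilon}$ are pairwise disjoint. They are analytic, being projections of Borel sets. Disjoint analytic sets can be separated by Borel sets \cite[Theorem 14.7]{Kec}, so some classifier $F^*$ equals $i$ on $S_i^{\oplus\epsilon}$ for every $i$. For every $\epsilon$-attack,
\[
r(F^*,\mu')\le1-\sum_i\mu_i(S_i)=1-\alpha(\mu).
\]

The set $\{(x,z)\in\cX^I\times\cX:d(x_i,z)\le\epsilon\text{ for all }i\in I\}$ is closed. By (iii), its projection contains every pairwise conflicting tuple. The Jankov--von Neumann theorem \cite[Theorems 18.1 and 21.10]{Kec} provides a universally measurable selection $z_I(x)$ on this projection. Then $\mu_i^*=\sum_{I\ni i}(z_I)_\sharp\gamma_I$ defines an $\epsilon$-attack. For every classifier $F$,
\[
1-r(F,\mu^*)=\sum_I\gamma_I\{x:F(z_I(x))\in I\}\le\|\gamma\|=\alpha(\mu).
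\]
The two bounds show that $(F^*,\mu^*)$ is an equilibrium of value $1-\alpha(\mu)$.
\end{proof}

\begin{remark*}
For the data built above from an induced cycle, no three atoms with distinct labels conflict pairwise. Every cover therefore has mass at least $1/2$, whereas $\alpha(\mu)<1/2$. Thus, for $K\ge3$ and closed $G_\epsilon$, the identity \eqref{eq:strassen} holds for all data if and only if $G_\epsilon$ is chordal.
\end{remark*}

\section{Minimax Theorems with a Larger Budget}\label{sec:slack}

When the minimax equality fails, an adversary who moves first may recover the loss by spending a little more. We measure the shortfall after an increase of $s\geq0$ by
\[
\gap_K(s)=\sup_{\epsilon>0}\ \sup_\mu\ \bigl[R_\epsilon(\mu)-V_{\epsilon+s}(\mu)\bigr].
\]
This quantity is nonnegative and nonincreasing in $s$. The same $s$ must serve for arbitrarily large $\epsilon$. Throughout this section $\cX$ has the midpoint property, so the theorem of \cite{PJ} reads $\gap_2(0)=0$.

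\subsection{Upper Bounds via Rounding}

\begin{definition}[Rounding]
The space $\cX$ admits \emph{$(s,c)$-rounding} if the following holds. For every $\epsilon>0$, every $f:\cX\to\Delta_K$ and every finite $Y\subseteq\cX$, there is a random map $\Phi:Y\to[K]$ such that, for all $x\in Y$ and $i\in[K]$,
\[
\prob\bigl(\Phi\not\equiv i\text{ on }Y\cap B_\epsilon(x)\bigr)\le c\Bigl(1-\inf_{B_{\epsilon+s}(x)}f_i\Bigr).
\]
\end{definition}

\begin{lemma}\label{lem:transfer}
If $\cX$ admits $(s,c)$-rounding, then $R_\epsilon(\mu)\le c\,V_{\epsilon+s'}(\mu)$ for all $\epsilon$, all $\mu$ and all $s'>s$.
\end{lemma}

\begin{lemma}\label{lem:quasitree}
A space with bottleneck constant $b$ admits $(8b,1)$-rounding.
\end{lemma}

\begin{lemma}\label{lem:hyperbolic}
A $\delta$-hyperbolic geodesic space, $\delta>0$, admits $(s,1+2^{7-s/(4\delta)})$-rounding for every $s\ge0$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:upper}. In both roundings, the label of $z$ comes from running the label process along a geodesic from a base point to $z$. The runs for all points of a ball must agree when they come near that ball. On a quasi-tree we can give them identical inputs up to that time. On a hyperbolic space the geodesics only converge exponentially towards the base point, and $f$ may be discontinuous. We therefore replace $f$ by its infimum over a neighborhood of random size. The resulting discrepancies are summable along the geodesic. Lemma~\ref{lem:process}(3) then controls all runs at once, with no union bound over points or labels.

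\subsection{Lower Bounds via Detours}

A \emph{detour of radius $D>0$} consists of a geodesic segment of length $2D$ with midpoint $m$, together with a path that joins its endpoints and stays at distance at least $D$ from $m$. The length of the detour is the length of this path.

\begin{lemma}\label{lem:detour}
If $\cX$ has a detour of radius $4\epsilon$, there are finitely supported three-class data with $R_\epsilon>1/2$ and $V_{\epsilon'}\le1/2$ for all $\epsilon'<2\epsilon$. If the detour has finite length $\ell$, one can arrange that $R_\epsilon\ge\frac12+\frac{\epsilon}{\ell+12\epsilon}$.
\end{lemma}

\begin{lemma}\label{lem:thick}
If $\cX$ has a geodesic triangle of thickness $D>0$, it has a detour of radius $D$ and length at most $28D$.
\end{lemma}

Both proofs appear in Appendix~\ref{app:lower}. Statements like Lemma~\ref{lem:thick} are known in coarse geometry \cite{Bon,FS}. We include a proof to obtain an explicit constant.

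\subsection{Classification of Spaces with the Midpoint Property}

\begin{theorem}[Trees, quasi-trees and hyperbolic spaces]\label{thm:main}
Let $\cX$ be a Polish space with the midpoint property, and let $K\ge3$.
\begin{enumerate}
\item[(a)] $\gap_K(0)=0$ if and only if $\cX$ is an $\real$-tree. In that case the game has a pure Nash equilibrium for every budget and all data.
\item[(b)] $\gap_K(s)=0$ for some $s$ if and only if $\cX$ is a quasi-tree. If $b$ is a bottleneck constant, then $\gap_K(s)=0$ for $s>8b$. If $\gap_K(s)=0$, then $4s$ is a bottleneck constant.
\item[(c)] $\gap_K(s)\to0$ as $s\to\infty$ if and only if $\cX$ is hyperbolic. If $\cX$ is $\delta$-hyperbolic with $\delta>0$, then for all data and all $\epsilon,s>0$,
\begin{equation}\label{eq:main}
V_\epsilon(\mu)\le R_\epsilon(\mu)\le\bigl(1+2^{7-s/(4\delta)}\bigr)V_{\epsilon+s}(\mu).
\end{equation}
If $\cX$ is not hyperbolic, then $\gap_K(s)\ge1/124$ for every $s$.
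\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (b). The bound for $s>8b$ follows from Lemmas~\ref{lem:transfer} and~\ref{lem:quasitree}. Conversely, suppose that $4s$ is not a bottleneck constant. Then there are $m\in[x,y]$ and a path from $x$ to $y$ that misses $B_{4s}(m)$. The path is compact, so it misses $B_{4\epsilon}(m)$ for some $\epsilon>s$. Extend it at both ends along $[x,y]$, to the two points at distance $4\epsilon$ from $m$. This gives a detour of radius $4\epsilon$. Since $\epsilon+s<2\epsilon$, Lemma~\ref{lem:detour} shows that $\gap_K(s)>0$.

For (a), if $\gap_K(0)=0$, then $0$ is a bottleneck constant by (b), so $\cX$ is an $\real$-tree. Conversely, finitely many points of an $\real$-tree span a finite metric tree. The $\epsilon$-balls around them meet this tree in subtrees, and two balls intersect exactly when their subtrees do. Proposition~\ref{prop:gavril} and the Helly property give condition (iii) of Theorem~\ref{thm:nash} for every $\epsilon$.

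For (c), apply Lemmas~\ref{lem:transfer} and~\ref{lem:hyperbolic} with $s_0<s$, and let $s_0\uparrow s$. This proves \eqref{eq:main}, and hence $\gap_K(s)\le2^{7-s/(4\delta)}$. If $\cX$ is not hyperbolic, choose a triangle of thickness $D>4s$ and put $\epsilon=D/4$. Lemma~\ref{lem:thick} gives a detour of radius $4\epsilon$ and length at most $112\epsilon$. By Lemma~\ref{lem:detour}, $\gap_K(s)\ge1/124$.
\end{proof}

\begin{remark*}
Exponential decay is the best possible in (c). In the hyperbolic plane, a semicircle is a detour of radius $4\epsilon$ and length $\pi\sinh(4\epsilon)$. Letting $\epsilon\downarrow s$ in Lemma~\ref{lem:detour} gives $\gap_K(s)\ge\frac12e^{-4s}$ for $s\ge1$.
\end{remark*}

\section{Discussion}\label{sec:disc}

With two classes, the minimax theorem holds on every Polish space with the midpoint property. We have shown that with three or more classes it separates trees, quasi-trees and hyperbolic spaces from each other and from all remaining spaces. The classification is the same for every $K\ge3$.

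On the real line, and on every $\real$-tree, deterministic classifiers lose nothing against randomized ones. Normed spaces of dimension at least two are not hyperbolic, so there no fixed increase of the budget closes the gap for all data. Real hyperbolic spaces of curvature $-1$ share a common $\delta$, so \eqref{eq:main} holds uniformly in their dimension.

We have not optimized the constants. In particular, the exact exponential rate in the hyperbolic plane and the best replacement for $1/124$ remain open. We also do not know whether condition (iii) of Theorem~\ref{thm:nash} implies the minimax equality when $G_\epsilon$ is not closed.

\appendix

\section{A Preliminary Lemma}\label{app:prelim}

\begin{lemma}\label{lem:finite}
Let $\mu$ be finitely supported.
\begin{enumerate}
\item[(1)] For a classifier $F$, the supremum of $r(F,\mu')$ over $\epsilon$-attacks is the mass of the atoms $(x,i)$ for which $F\not\equiv i$ on $B_\epsilon(x)$.
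\item[(2)] If every point of $\cX$ is within distance $\epsilon'$ of atoms of at most $k$ labels, where $1\le k\le K$, then $V_{\epsilon'}(\mu)\le1-1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), each such atom can be moved to a misclassified point, and no mass from another atom can be.

For (2), assign to each $z$ an ordered list of $k$ distinct labels that contains the labels of all atoms within distance $\epsilon'$. Let the list depend only on which atoms are within that distance. Its $j$th entry $F_j(z)$ is then a Borel function of $z$. Every $\epsilon'$-attack satisfies $\sum_{j=1}^k(1-r(F_j,\mu'))=1$, so some $F_j$ has payoff at most $1-1/k$.
\end{proof}

\section{Proofs from Section~\ref{sec:strassen}}\label{app:strassen}

\begin{proof}[Proof of Lemma~\ref{lem:process}]
For each $t\ge0$, take an infinite list of uniform points of $E$, all independent. After discarding a null event, every list is dense. Given $p_0,\dots,p_n$, put $N_0=E(p_0)$ and $N_t=E(p_t)\setminus E(p_{t-1})$.

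Let $\xi_0$ be the first point of list $0$ in $N_0$. For $t\ge1$, let $\xi_t=\xi_{t-1}$ if $\xi_{t-1}\in E(p_t)$. Otherwise \emph{redraw}: let $\xi_t$ be the first point of list $t$ in $N_t$. In that case $p_t\ne p_{t-1}$, so $N_t$ has nonempty interior. Thus $\xi(p_0,\dots,p_n)=\xi_n$ is defined for all sequences at once. It is jointly measurable in the sequence and the lists, and it satisfies (2).

If $\xi_{t-1}$ is uniform on $E(p_{t-1})$, a redraw has probability $\lambda(E(p_{t-1})\setminus E(p_t))=\lambda(N_t)$. A redrawn point is uniform on $N_t$. This gives (1) by induction.

For (3), count step $0$ as a redraw, and put $Z_{-1}=\varnothing$ and $W_t=Z_t\cup Z_{t-1}$. Call step $t$ of the unprimed run \emph{bad} in either of two cases:
\begin{itemize}
\item $t\ge1$ and $\xi_{t-1}\in Z_t$;
\item a redraw occurs, and the first point of list $t$ in $N_t\cup W_t$ lies in $W_t$.
\end{itemize}
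The first case has probability at most $\lambda(Z_t)$. The second has probability zero if $\lambda(N_t)=0$. Otherwise, since list $t$ is independent of $\xi_{t-1}$, it has probability
\[
\lambda(N_t)\,\frac{\lambda(W_t)}{\lambda(N_t\cup W_t)}\le\lambda(W_t).
\]
So some step is bad with probability at most $3\sum_t\lambda(Z_t)$.

Suppose that no step is bad, and take any primed sequence as in (3). If the two runs agree before step $t$, they make the same decision about redrawing, because $\xi_{t-1}\notin Z_t$. If they redraw, they choose the same point, because $N_t\triangle N_t'\subseteq W_t$. Hence they agree at step $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attain}]
Partition $\cX$ into countably many Borel cells of diameter at most $\epsilon$. Let $N(A)$ be the set of points that conflict with some point of $A$.

Fix cells $C,C'$. The sets $N(\{x\})\cap C'$, for $x\in C$, are totally ordered by inclusion. Otherwise there would be $x,x'\in C$ and $y,y'\in C'$ with $x\sim y$, $x'\sim y'$, $x\not\sim y'$ and $x'\not\sim y$. Since $x\sim x'$ and $y\sim y'$, the points $x,y,y',x'$ would form an induced four-cycle. Unions of members of a chain again form a chain. Hence the sets $N(A)\cap C'$, for $A\subseteq C$, are totally ordered.

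Take separated families $(S_i^n)_i$ with $\sum_i\mu_i(S_i^n)\to\alpha(\mu)$. Every sequence in a totally ordered set has a monotone subsequence. By a diagonal argument, we may assume that $N(S_i^n\cap C)\cap C'$ is eventually monotone in $n$, for all $i,C,C'$.

Let $S_i$ be the set of points lying in infinitely many $S_i^n$. It is Borel, and the reverse Fatou lemma gives $\sum_i\mu_i(S_i)\ge\alpha(\mu)$. Suppose that $x\in S_i\cap C$ conflicts with $y\in S_j\cap C'$, where $i\ne j$. Then $y\in N(S_i^n\cap C)\cap C'$ for infinitely many $n$, and so for all large $n$. But $y\in S_j^n$ for infinitely many $n$, which contradicts separation. Therefore $(S_i)$ is separated.
\end{proof}

\section{Proofs from Section~\ref{sec:nash}}\label{app:nash}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
No classifier is correct throughout the $\epsilon$-balls of two consecutive atoms. So it is correct throughout the balls of at most $(n-1)/2$ atoms. Lemma~\ref{lem:finite}(1) gives the first bound, and Lemma~\ref{lem:finite}(2) with $k=2$ gives the second.
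\end{proof}

\section{Proofs from Section~\ref{sec:slack}}

\subsection{Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\eta=(s'-s)/2$ and $\beta>0$. Choose finitely many disjoint nonempty Borel cells $C_u$ of diameter at most $\eta$ that carry all but $\beta$ of the data. Pick $x_u\in C_u$, and write
\[
B_u=B_{\epsilon+\eta}(x_u),\qquad B_u^+=B_{\epsilon+\eta+s}(x_u).
\]
The balls $B_u^+$ generate a finite partition of $\cX$. Choose a representative in each part.

Consider the following finite bilinear game. One player chooses $f:\cX\to\Delta_K$, constant on each part. For each $(u,i)$, the other spreads the mass $\mu_i(C_u)$ over the representatives $z\in B_u^+$, and earns $1-f_i(z)$ per unit of mass. Take a saddle point. Its value is
\[
v=\sum_{u,i}\mu_i(C_u)\Bigl(1-\inf_{B_u^+}f_i\Bigr).
\]
The second player's strategy, with the mass outside the cells left in place, is an attack on $\mu$ of budget $\epsilon+2\eta+s=\epsilon+s'$. Every classifier has payoff at least $v$ against it. Hence $v\le V_{\epsilon+s'}(\mu)$.

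Let $Y$ contain all the $x_u$ and one point of every nonempty intersection $B_u\cap B_{u'}$. Round $f$ at radius $\epsilon+\eta$. Call $(u,i)$ successful if $\Phi\equiv i$ on $Y\cap B_u$. For some outcome of $\Phi$, the unsuccessful pairs have total weight $\sum\mu_i(C_u)\le cv$. By the choice of $Y$, successful pairs with different labels have disjoint balls. So some classifier equals $i$ on $B_u$ for every successful $(u,i)$. Since $C_u^{\oplus\epsilon}\subseteq B_u$, we obtain $R_\epsilon(\mu)\le cv+\beta$. Let $\beta\downarrow0$.
\end{proof}

For the next two proofs, fix a base point $o$. For each $z$, fix a unit-speed geodesic $z(t)$, $0\le t\le|z|$, from $o$ to $z$.

\begin{proof}[Proof of Lemma~\ref{lem:quasitree}]
We use a layering partition, as in \cite{CD,Man}, and begin with two estimates.

First, suppose that $|u|=|v|=t$ and that $u,v$ lie in one path component of $\{y:|y|\ge t\}$. Let $m$ be the midpoint of $[u,v]$. A path from $u$ to $v$ in that component comes within $b$ of $m$, so $|m|\ge t-b$. The path from $u$ to $v$ through $o$ also comes within $b$ of $m$, at a point $u(\tau)$ or $v(\tau)$ with $\tau\ge t-2b$. Thus $d(u,v)/2\le b+2b$, that is,
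\begin{equation}\label{eq:gate}
d(u,v)\le6b .
\end{equation}
Second, let $z\in B_\epsilon(x)$ and $\max\{|x|-\epsilon,0\}\le t\le|z|$. The point $z(t)$ is within $b$ of the path from $o$ to $z$ through $x$. So it is within $b$ of $[x,z]$, or of a point $x(\tau)$ with $\tau\ge t-b$. In both cases,
\begin{equation}\label{eq:near}
d(x,z(t))\le\epsilon+2b .
\end{equation}

List $0$ and the numbers $\max\{|x|-\epsilon,0\}$, $x\in Y$, as $0=t_0<\dots<t_N$. For each $k$, choose one point at distance $t_k$ from $o$ in each path component of $\{y:|y|\ge t_k\}$. This is possible because $z(t_k)$ lies in the component of $z$. For $t_k\le|z|$, let $p_k^z$ be the value of $f$ at the point chosen in the component of $z$. Let $\Phi(z)$ be the label of $\xi(p_0^z,\dots,p_l^z)$, where $l$ is the last index with $t_l\le|z|$.

Fix $x\in Y$ and $i$. Put $g=\inf_{B_{\epsilon+8b}(x)}f_i$, and let $t_n=\max\{|x|-\epsilon,0\}$. The ball $B_\epsilon(x)$ is path connected and lies in $\{y:|y|\ge t_n\}$. So the inputs $p_0^z,\dots,p_n^z$ are the same for all $z$ in the ball. By \eqref{eq:gate} and \eqref{eq:near}, $p_k^z(i)\ge g$ whenever $k\ge n$ and $t_k\le|z|$. With probability $g$, the common point at step $n$ lies in $\{i\}\times[0,g)$. It is then kept in all these runs, and $\Phi\equiv i$ on $Y\cap B_\epsilon(x)$.
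\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hyperbolic}]
Rescale the metric so that $\delta=1/2$. We must prove $(s,1+2^{7-s/2})$-rounding.

\emph{Step 1: a visual metric.} We recall the standard chain construction; compare \cite[III.H.3]{BH}. Put $q(x,y)=2^{-(x|y)}$. By \eqref{eq:hyp}, $q(x,z)\le\sqrt2\max\{q(x,y),q(y,z)\}$.

Every chain $x_0,\dots,x_l$ with $l\ge1$ and total weight $S=\sum_kq(x_{k-1},x_k)$ satisfies $q(x_0,x_l)\le2S$. Indeed, some link has weight at most $S/2$ on each side of it. By induction on $l$, the endpoints of each nonempty side have $q\le S$, and so do the endpoints of the link. At most two applications of the inequality for $q$ prove the claim.

Let $\rho(x,y)$ be the infimum of the weights of chains from $x$ to $y$, with $\rho(x,x)=0$. Then $\rho$ is a metric, and $q/2\le\rho\le q$ for distinct points.

\emph{Step 2: the labeling.} For an integer $0\le t\le|z|$, a real $\theta\ge0$ and $j\in[K]$, set
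\[
f_j^{z,t}(\theta)=\inf\bigl\{f_j(y(t)):\ |y|\ge t,\ \rho(z,y)\le\theta2^{-t}\bigr\}.
\]
This is nonincreasing in $\theta$. Taking $y=z$ shows that $\sum_jf_j^{z,t}(\theta)\le1$.

Draw one uniform $\theta\in[0,1]$, independent of the label process. Let $p_t^z$ give probability $f_j^{z,t}(\theta)$ to each $j\in[K]$, and the remainder to label $0$. Note that $p_0^z=f(o)$ for every $z$. Let $\Phi_0(z)$ be the label of $\xi(p_0^z,\dots,p^z_{\lfloor|z|\rfloor})$, with $0$ replaced by $1$.

Fix $x\in Y$ and $i$, and put $g=\inf_{B_{\epsilon+s}(x)}f_i$. We will show that
\begin{equation}\label{eq:additive}
\prob\bigl(\Phi_0\equiv i\text{ on }Y\cap B_\epsilon(x)\bigr)\ge g-2^{11-s}.
\end{equation}
We may assume $s\ge6$. Define
\[
h=|x|-\epsilon,\qquad n=\max\{0,\lceil h-s+5\rceil\}.
\]
If $n\geq1$, then $n<h-s+6\le h$. Every $z\in B_\epsilon(x)$ satisfies $|z|\ge h$ and $(x|z)\ge h$. In particular, $|z|\ge n$.

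\emph{Step 3: the inputs from step $n$ on.} Let $z\in B_\epsilon(x)$ and $n\le t\le|z|$. Since $(z|z(t))=t$, inequality \eqref{eq:hyp} gives
\[
d(x,z(t))\le|x|+t-2\min\{(x|z),t\}+1\le\max\{d(x,z),|x|-t\}+1\le\epsilon+s-4 .
\]
Suppose that $y\ne z$ occurs in the infimum defining $f_i^{z,t}(\theta)$. Since $\theta\le1$, Step 1 gives $(z|y)\ge t-1$. Applying \eqref{eq:hyp} twice along $z(t),z,y,y(t)$ gives $(z(t)|y(t))\ge t-2$, that is, $d(z(t),y(t))\le4$. All points $y(t)$ in the infimum therefore lie in $B_{\epsilon+s}(x)$, and
\begin{equation}\label{eq:persist}
p_t^z(i)\ge g\qquad\text{for }z\in B_\epsilon(x),\ n\le t\le|z| .
\end{equation}

\emph{Step 4: agreement at step $n$.} If $n=0$, all runs agree at step $n$. Otherwise put $\eta_t=2^{t-h}$ for $1\le t\le n$. For $z\in B_\epsilon(x)$ we have $\rho(x,z)\le2^{-h}=\eta_t2^{-t}$. So, if $\theta\ge\eta_n$, the triangle inequality for $\rho$ gives
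\[
f_j^{x,t}(\theta+\eta_t)\le f_j^{z,t}(\theta)\le f_j^{x,t}(\theta-\eta_t)\qquad(j\in[K],\ 1\le t\le n).
\]
The outer terms do not depend on $z$. Write $M_t=\sum_{j\in[K]}f_j^{x,t}$, a nonincreasing function with values in $[0,1]$. Put $Z_0=\varnothing$ and
\begin{align*}
Z_t={}&\bigcup_{j\in[K]}\{j\}\times\bigl[f_j^{x,t}(\theta+\eta_t),\,f_j^{x,t}(\theta-\eta_t)\bigr)\\
&\cup\ \{0\}\times\bigl[1-M_t(\theta-\eta_t),\,1-M_t(\theta+\eta_t)\bigr).
\end{align*}
Then $E(p_t^z)\triangle E(p_t^x)\subseteq Z_t$ for all $z\in B_\epsilon(x)$ and $0\le t\le n$. Moreover, for $t\ge1$,
\[
\int_{\eta_n}^1\lambda(Z_t)\,d\theta\le2\int_{\eta_t}^1\bigl[M_t(\theta-\eta_t)-M_t(\theta+\eta_t)\bigr]d\theta\le2\int_0^{2\eta_t}M_t(\theta)\,d\theta\le4\eta_t .
\]
Apply Lemma~\ref{lem:process}(3) conditionally on $\theta$, and count $\theta<\eta_n$ as a failure. The runs for all $z\in Y\cap B_\epsilon(x)$ agree at step $n$, except with probability at most
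\[
\eta_n+12\sum_{t=1}^n\eta_t\le25\eta_n\le25\cdot2^{6-s}\le2^{11-s}.
\]
By \eqref{eq:persist} and Lemma~\ref{lem:process}(1), the run for $x$ lies in $\{i\}\times[0,g)$ at step $n$ with probability $g$. If it does and the runs agree, then \eqref{eq:persist} and Lemma~\ref{lem:process}(2) keep that point in every run until its end. This proves \eqref{eq:additive}.

\emph{Step 5: a multiplicative bound.} Let $\tau=\min\{1/2,\,2^{(11-s)/2}\}$. Set $\Phi(z)=j$ if $f_j(z)>1-\tau$, which can hold for at most one $j$. Otherwise set $\Phi(z)=\Phi_0(z)$. Let $P$ be the probability that $\Phi\not\equiv i$ on $Y\cap B_\epsilon(x)$.
\begin{itemize}
\item If $g>1-\tau$, then $P=0$.
\item If $g\le\tau$, then $P\le1\le(1+2\tau)(1-g)$.
\item If $\tau<g\le1-\tau$, then $\tau<1/2$, so $\tau^2=2^{11-s}$. No point of the ball is reassigned to a label other than $i$. By \eqref{eq:additive}, $P\le1-g+\tau^2\le(1+\tau)(1-g)$.
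\end{itemize}
Since $2\tau\le2^{7-s/2}$, the lemma follows.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:detour}]
Let $\sigma:[-4\epsilon,4\epsilon]\to\cX$ be the geodesic segment. Choose points $y_0=\sigma(4\epsilon),y_1,\dots,y_N=\sigma(-4\epsilon)$ on the path, with $N$ odd and consecutive distances at most $2\epsilon$. This is possible by uniform continuity. If the length $\ell$ is finite, we can take $N\le\ell/(2\epsilon)+2$. Consider the cycle
\[
\sigma(0),\ \sigma(2\epsilon),\ y_0,\ \dots,\ y_N,\ \sigma(-2\epsilon),
\]
which has odd length $n=N+4$. Give $\sigma(0)$ label $3$, and label the other entries alternately $1$ and $2$. Consecutive $\epsilon$-balls meet by the midpoint property.

Let $\epsilon'<2\epsilon$. A point within $\epsilon'$ of $\sigma(0)$ is not within $\epsilon'$ of any $y_k$. Nor is it within $\epsilon'$ of both $\sigma(2\epsilon)$ and $\sigma(-2\epsilon)$. So Lemma~\ref{lem:cycle} applies, and $2n\le\ell/\epsilon+12$ when $\ell$ is finite.
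\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thick}]
Name the vertices $x,y,z$ so that some $m\in[x,y]$ has distance exactly $D$ from $L=[x,z]\cup[y,z]$. Call a path \emph{safe} if it stays at distance at least $D$ from $m$. Paths in $L$ are safe. Let $a,a'$ be the two points of $[x,y]$ at distance $D$ from $m$.

From $a$, move away from $m$ along $[x,y]$ for a distance $D$, stopping earlier if a vertex is reached. If no vertex is reached, continue along a shortest geodesic to $L$. This geodesic starts at distance $2D$ from $m$ and has length at most $D$. So we obtain a safe path of length at most $2D$ from $a$ to $L$. Do the same from $a'$. The two endpoints $u,v\in L$ are within $3D$ of $m$, and $d(u,v)\le6D$. It suffices to join them by a safe path of length at most $24D$.

If $u,v$ both lie on $[x,z]$ or both lie on $[y,z]$, use that side. Otherwise, exchanging their names if necessary, we have $u\in[x,z]$ and $v\in[y,z]$. If $d(u,z)\le8D$, the path in $L$ through $z$ has length at most $8D+14D$.

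If $d(u,z)>8D$, let $u'\in[u,z]$ be at distance $8D$ from $u$. Choose $w$ on one of the other two sides with $d(u',w)\le D$. Suppose that $w\in[x,y]$. Then $d(x,w)\ge d(x,u)+7D\ge d(x,m)+4D$, so $d(y,w)\le d(y,m)-4D$. This gives
\[
d(y,z)\le d(y,w)+D+d(u',z)\le d(y,m)+d(u,z)-11D .
\]
However, $d(y,z)=d(y,v)+d(v,z)\ge d(y,m)+d(u,z)-9D$, a contradiction.

Hence $w\in[y,z]$. Go from $u$ to $u'$ along $[x,z]$, then to $w$ along a geodesic, and then to $v$ along $[y,z]$. The length is at most $8D+D+15D=24D$. The middle segment is safe because $d(u',m)\ge5D$.
\end{proof}

\end{document}
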